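# Complete Symmetry Breaking with Quasipolynomial Delay for Matchings, Matroid Intersection and Decomposable Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

*Complete symmetry breaking* asks for exactly one solution from each orbit of solutions of a constraint satisfaction problem (CSP). We consider CSPs whose whole solution set is given by a decomposable circuit, as a projection of the common bases of two matroids, or as a projection of the perfect matchings of a graph. Examples are CSPs of bounded hypertree width, and a single alldifferent, global cardinality, regular or grammar constraint with arbitrary domains. For these CSPs and *any* group of solution symmetries, we list one solution per orbit using polynomial time and polynomially many canonical form computations between successive outputs. With Babai's canonical forms, the delay is quasipolynomial for every group given by generators. In particular, the perfect matchings of an arbitrary graph can be listed up to automorphism with quasipolynomial delay. The algorithm is deterministic and may use exponential space.

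# 1 Introduction

When all solutions of a CSP are wanted, an algorithm is usually judged by its *delay*: the longest time it spends before the first output, between two outputs, or after the last output. Many CSPs have symmetries, which partition the solutions into orbits. A user then wants one solution per orbit, at a cost governed by the number of orbits.

Januschowski, Smith and van Dongen (2010) asked whether symmetry breaking preserves polynomial delay. They considered tractable classes that are closed under domain reductions, and added lexleader constraints of a restricted form. Their delay bound depends on the number of added constraints, and polynomially many such constraints generally leave duplicates. This leaves open whether *all* duplicates can be removed with small delay when the group is large and is given only by generators.

**Main Contribution.** We answer this question for CSPs whose solution set has a *circuit model*, a *matroid model* or a *matching model* (Definition 1). These correspond to dynamic programming, matroid intersection and non-bipartite matching. We show that complete symmetry breaking has polynomial delay apart from polynomially many canonical form computations per output. The delay is therefore quasipolynomial for every group given by generators (Corollary 13). The group may permute variables, values or both, and it need not preserve the circuit, the matroids or the graph.

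The two obvious ways to use canonical forms do not give this result. The first is to reject symmetric nodes during backtrack search. Take an alldifferent constraint on $n$ interchangeable variables with $n$ values. It has one orbit of solutions, but its consistent assignments to half of the variables form $\binom{n}{n/2}$ orbits.

The second is to traverse a connected graph on the solutions and expand one solution per orbit. If the graph is not invariant under the group, then discarding a duplicate may discard the only edge to a new orbit. The natural invariant graph, the skeleton of the convex hull of the solutions, can have exponential degree.

We construct a graph of polynomial degree that need not be invariant, but on which the traversal succeeds for every group and every choice of representatives. Consider a closest pair consisting of a solution $s$ in a known orbit and a solution $t$ in an unknown orbit. Every solution closer to $t$ than $s$ is must also be unknown. We use this to show that, for a suitable $t$, a constant fraction of $t\setminus s$ is the optimum of one of polynomially many subproblems. Repeating the argument a constant number of times recovers more than half of $t\setminus s$. The nearest solution containing that half is new.

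**Structure of the Paper.** Sections 2 and 3 give definitions and related work. Section 4 leaves symmetries aside and shows how to recover a constant fraction of a locally optimal solution in each model. Matchings are the hardest case. Section 5 adds the symmetries and proves the main result. It also shows that, under the Exponential Time Hypothesis, canonical forms and a test for extending partial assignments do not suffice on their own.

# 2 Notation and Definitions

A CSP has $n$ variables with finite domains. A *literal* is a variable-value pair, and $\Lambda$ is the set of literals. We identify a solution with its $n$ literals and write $S$ for the set of solutions. The *distance* $d(s,t)=|t\setminus s|$ counts the variables on which $s$ and $t$ differ.

A *solution symmetry* is a permutation of $\Lambda$ that maps $S$ onto itself (Cohen et al., 2006). Every constraint symmetry is a solution symmetry, and solution symmetries preserve distances. Throughout, $G$ is a group that is promised to consist of solution symmetries.

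A *canonical form* is a map $\kappa$ from solutions to strings of polynomial length such that $\kappa(s)=\kappa(t)$ exactly when $s$ and $t$ lie in the same orbit. We use the following theorem of Babai (2019). For a permutation group on $m$ points given by generators, a canonical form for strings indexed by these points, and hence for subsets, can be computed in time $\exp((\log m)^{O(1)})$ times a polynomial in the number of generators.

**Definition 1** (Models).

- *A* circuit model *is an acyclic circuit whose leaves each generate one set, either empty or consisting of one literal. Every other gate has two inputs. A* choice *gate generates the sets generated by either input. A* product *gate generates all unions of one set from each input, and no variable has literals below both of its inputs. The output gate generates exactly $S$.*
- *A* matroid model *is a pair of matroids on a set containing $\Lambda$, with polynomial-time independence tests, such that $S=\{B\cap\Lambda : B \text{ a common base}\}$.*
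- *A* matching model *is a graph whose edge set contains $\Lambda$, such that $S=\{M\cap\Lambda : M \text{ a perfect matching}\}$.*

The model is part of the input, and it describes the whole CSP. In each model a solution of minimum weight can be found in polynomial time, by evaluating the circuit, by weighted matroid intersection or by weighted matching (Schrijver, 2003). Hence, given $s\in S$ and $Z\subseteq\Lambda$, we can find a solution $\mathrm{near}(s,Z)$ closest to $s$ among those containing $Z$, or learn that none exists.

Circuit models are the multi-valued form of smooth DNNF (Darwiche, 2001). The usual dynamic programs give such models for decision diagrams, regular and grammar constraints, and extensional CSPs of bounded hypertree width, also after projecting out variables.

An alldifferent or global cardinality constraint has a matroid model on $\Lambda$. The bases of one matroid contain one literal per variable. The bases of the other are the $n$-sets in which every value occurs a permitted number of times.

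The perfect matchings of a graph are the solutions of a CSP in which each vertex names its partner. To obtain a matching model, replace each edge $uv$ by a path of three edges whose outer edges are the literals $(u,v)$ and $(v,u)$.

# 3 Related Work

Lexleader constraints are due to Crawford et al. (1996). Anders, Brenner and Rattan (2024) show that efficiently computable complete symmetry breaking constraints for row and column symmetries would place graph isomorphism in coNP. Our algorithm adds no constraints. Pure value symmetries can be broken in polynomial time per search node (Roney-Dougal et al., 2004).

Isomorph-free generation has general methods (McKay, 1998; Rambau, 2026) and delay bounds for particular families, such as all graphs of a given order (Goldberg, 1992). Traversing orbits while storing canonical forms is standard, for example in the adjacency decomposition method for polytopes (Bremner, Dutour Sikirić and Schürmann, 2009). Algorithm 1 is this traversal. What is new is a polynomial neighbourhood for which it is complete. We know of no published quasipolynomial delay bound for arbitrary groups in any of the three models.

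Without symmetries, linear optimisation over a family of 0/1 vectors gives polynomial delay (Bussieck and Lübbecke, 1998; Merino and Mütze, 2024). The latter algorithm also moves to nearest solutions. Proximity search (Conte et al., 2022) proves reachability by approaching a target solution.

That a shortest cycle of a given kind is composed of shortest paths is a classical idea (Horton, 1987; Thomassen, 1990). Fenner, Gurjar and Thierauf (2016) cut cycles into a few segments to isolate bipartite matchings, and Svensson and Tarnawski (2017) use laminar families of odd sets for general graphs. We borrow these ideas. In our setting the graph may contain many cycles shorter than the one we seek, and we cannot remove them.

# 4 Isolated Solutions

This section does not involve symmetries. A *weighting* $w$ gives each literal a nonnegative rational weight. Edges and matroid elements that are not literals have weight zero. The *positive part* of a set consists of its elements of positive weight. We call $w$ *generic* if sets of equal weight have equal positive parts.

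## 4.1 Fragments

**Definition 2** (Isolated). *A solution $t$ is* isolated *under $w$ if every solution $r$ satisfies*
$$w(r\cap t)>2\,w(r\setminus t)\quad\Longrightarrow\quad w(r)\ge w(t).$$

An isolated solution need not have minimum weight. It only has to be at least as light as the solutions that lie mostly inside it.

**Definition 3** (Fragment search). *A $\delta$-fragment of $t$ is a subset $F\subseteq t$ with $w(F)\ge\delta\,w(t)$. A class of CSPs has* fragment search *if, for some constant $\delta>0$, the following can be done in polynomial time. Given an instance, a generic weighting and a solution $s$ of weight zero, list sets of literals so that every isolated solution of positive weight has a $\delta$-fragment on the list.*

**Lemma 4.** *Let $t$ be isolated under $w$.*

1. *If $Z\subseteq t$, and $w_Z$ arises from $w$ by setting the weights in $Z$ to zero, then $t$ is isolated under $w_Z$.*
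2. *Let $w'$ arise from $w$ by multiplying each weight in $t$ by a factor in $[-\frac12,1]$, in such a way that $w'(t)=0$. Then $w'(r)\ge0$ for every solution $r$.*

*Proof.* The conclusion in Definition 2 is equivalent to $w(r\setminus t)\ge w(t\setminus r)$. Passing to $w_Z$ leaves $w(r\setminus t)$ unchanged, and increases neither $w(r\cap t)$ nor $w(t\setminus r)$. This proves the first part.

For the second part, if $w(r\cap t)\le2w(r\setminus t)$, then $w'(r)\ge w(r\setminus t)-\frac12w(r\cap t)\ge0$. Otherwise
$$w'(r\setminus t)=w(r\setminus t)\ge w(t\setminus r)\ge w'(t\setminus r)=-w'(r\cap t).\qquad\square$$

Let $w(t)>0$, and let $Q\subseteq t$ have weight at most $w(t)/3$. To *tilt towards $Q$* is to use the factor $1$ on $Q$ and the factor $-w(Q)/w(t\setminus Q)$ on the rest of $t$. Lemma 4(2) applies to the resulting $w'$, and $w'\le w$.

In the rest of this section, $t$ is an isolated solution of positive weight, and we scale the analysis so that $w(t)=1$. Every list includes all singletons. We may therefore assume that each literal of $t$ has weight less than $\delta$.

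## 4.2 Circuit and Matroid Models

**Theorem 5.** *CSPs with a circuit model have fragment search with $\delta=1/6$.*

*Proof.* For each gate, list the positive part of a lightest set that it generates. These sets can be computed bottom-up.

Take a derivation of $t$. Descend from the output, choosing the heavier part at each product gate, until the derived set $Q$ first has weight below $1/3$. Then $w(Q)\ge1/6$.

Suppose the gate reached also generates a lighter set $Q'$. Then $r=(t\setminus Q)\cup Q'$ is a solution with $w(r\cap t)>2/3>2w(r\setminus t)$ and $w(r)<1$. This contradicts isolation. So $Q$ is lightest, and by genericity its positive part is listed. □

For a common base $B$, the *exchange digraph* has the matroid elements as vertices. For $x\in B$ and $y\notin B$, it has an arc $x\to y$ if $B-x+y$ is a base of the first matroid, and an arc $y\to x$ if it is a base of the second. We use two standard facts (Schrijver, 2003, Chapters 39 and 41).

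- For each common base $B'$, the set $B\triangle B'$ can be partitioned into directed cycles.
- If $B$ has minimum cost among the common bases, for costs that vanish on $B$, then no directed cycle has negative total vertex cost.

**Theorem 6.** *CSPs with a matroid model have fragment search with $\delta=1/6$.*

*Proof.* Compute a common base $B$ of weight zero. For each ordered pair of elements, list the positive part of a lightest path between them in the exchange digraph, if there is a path. For every $w'$ as in Lemma 4(2), the base $B$ has minimum cost, so no closed walk has negative $w'$-cost.

Let $t=B'\cap\Lambda$, and partition $B\triangle B'$ into directed cycles. Their weights sum to $1$. Suppose one has weight $\alpha$ with $0<\alpha<1$. Use the factor $-(1-\alpha)/2$ on this cycle and $\alpha/2$ on the rest of $t$. This gives $w'(t)=0$ and a negative cycle, which is impossible. So a single cycle $C$ has weight $1$.

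Choose a subpath $Q$ of $C$ with $1/6\le w(Q)<1/3$, and tilt towards its positive part. If $Q'$ were a lighter path with the same ends, then replacing $Q$ by $Q'$ would give a closed walk of $w'$-cost at most $w(Q')-w(Q)<0$. So $Q$ is lightest, and its positive part is listed. □

## 4.3 Matching Models

In a non-bipartite graph, a lighter alternating path may run backwards through another part of the cycle, and then it cannot be substituted. We show that this cannot happen all the way around the cycle.

Set $\delta=1/1000$ and $\varepsilon=3\delta$. Let $H$ be the graph and $M$ a perfect matching of weight zero. *Alternating* means alternating with respect to $M$, and all paths and cycles are simple.

A perfect matching that represents $t$ differs from $M$ by disjoint alternating cycles. Let $C$ be one of positive weight. Switching $M$ on $C$ alone gives a solution whose positive part lies in $t$. By isolation, $w(C)=1$, so $C$ and $t$ have the same positive part. Every alternating cycle $K$ therefore satisfies
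$$w(K\cap C)\le2\,w(K\setminus C)\qquad\text{or}\qquad w(K)\ge1.\tag{1}$$

We use the following terms.

- Fix a direction around $C$ and call it *rightwards*. Two vertices of $C$ are *$\alpha$ apart* if the lighter arc between them has weight $\alpha$.
- The edges of $C\cap M$ are *links*. They have weight zero. The left end of a link is *black* and its right end is *white*. Reversing the direction exchanges the colours.
- A *segment* is a subpath of $C$ that begins and ends with a link.
- A segment $Y$ with ends $a,b$ is *geodesic* if $M\triangle Y$ is a lightest perfect matching of $H-a-b$.
- An *ear* is an alternating path whose first and last edges are not in $M$ and whose only vertices on $C$ are its two ends. It is *black*, *white* or *mixed* according to the colours of its ends.

Our aim is to find a geodesic segment of weight at least $\delta$.

**Lemma 7.**

1. *The ends of a mixed ear $P$ are at most $2w(P)$ apart.*
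2. *Let $P$ and $P'$ be ears of weight at most $\varepsilon$, one black and the other white, whose ends interleave on $C$. Then each end of $P$ is within $4\varepsilon$ of an end of $P'$.*

*Proof.* For the first part, let $\alpha$ be the weight of the segment from the black end to the white end. This segment and $P$ form an alternating cycle. By (1), either $\alpha\le2w(P)$ or $1-\alpha\le w(P)$.

For the second part we may assume that $P$ is black. Let $x$ be one of its ends.

Suppose the ears meet. Their common vertices lie off $C$ and come in pairs matched by $M$. So, starting from $x$, the ear $P$ first reaches $P'$ through an edge outside $M$. Continue along $P'$ in the direction that starts with an edge of $M$. This gives a mixed ear of weight at most $2\varepsilon$ from $x$ to an end of $P'$, and the first part applies.

Suppose the ears are disjoint. Let their ends be $x,x',z,z'$ in rightward order. The segments from $x$ to $x'$ and from $z$ to $z'$ form an alternating cycle with the two ears. By (1), either these segments weigh at most $4\varepsilon$ in total, or the remaining two arcs weigh at most $2\varepsilon$. So $x$ is within $4\varepsilon$ of $x'$ or within $2\varepsilon$ of $z'$. □

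The next lemma gives conditions under which a light path that travels far must do so in a single ear.

**Lemma 8.** *Let $J$ be a segment with $w(J)<1-2\varepsilon$ and last link $e$. Let $P$ be an alternating path of weight at most $\varepsilon$ that begins with a link, meets $C$ only within $J$, and ends by traversing $e$ rightwards. Let $\ell$ be the leftmost link of $J$ on $P$. If $\ell$ and $e$ are more than $5\varepsilon$ apart, then $P$ contains a black ear with one end within $2\varepsilon$ of $\ell$ and the other within $\varepsilon$ of $e$.*

*Proof.* Whenever $P$ contains a vertex of $C$, it contains that vertex's link. Call a link of $P$ a *record* if all later links of $P$ lie to its right in $J$. The records $\ell=\ell_1,\ldots,\ell_p=e$ occur in the same order on $P$ and on $J$, and $\ell_{i+1}$ is the leftmost link visited after $\ell_i$. Let $\ell_j$ be the first record that $P$ traverses rightwards.

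The subpath from $\ell_j$ to $e$ meets $C$ only in the segment from $\ell_j$ to $e$. Substituting it for that segment gives an alternating cycle $K$ with
$$w(K\cap C)\ge1-w(J)>2\varepsilon\ge2w(K\setminus C).$$
By (1), $w(K)\ge1$. So the segment from $\ell_j$ to $e$ weighs at most $\varepsilon$. In particular, $j\ge2$.

For $i\le j-2$, both $\ell_i$ and $\ell_{i+1}$ are traversed leftwards. Let $P_i$ be the subpath that begins with $\ell_i$ and ends with $\ell_{i+1}$. It runs from the white end of $\ell_i$ to the black end of $\ell_{i+1}$, and avoids the interior of the arc of $J$ between these vertices. It forms an alternating cycle with that arc, of weight at most $w(J)+\varepsilon<1$. By (1), the arc weighs at most $2w(P_i)$. Summing over $i$, the link $\ell_{j-1}$ is within $2\varepsilon$ of $\ell$.

After traversing $\ell_{j-1}$ leftwards, $P$ leaves its black end along an ear. The ear ends between $\ell_j$ and $e$ inclusive, so within $\varepsilon$ of $e$. Its ends are more than $2\varepsilon$ apart. By Lemma 7(1) it is not mixed, so it is black. □

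We use Edmonds' duality theorem in its laminar form (Edmonds, 1965; Schrijver, 2003, Chapters 25 and 26). Write $\partial B$ for the set of edges leaving a vertex set $B$. For real edge costs $w'$ on a graph with a perfect matching, there are real vertex potentials $\pi$, a laminar family of odd vertex sets $B$, and numbers $y_B>0$ such that
$$\pi(u)+\pi(v)+\sum_{B:\,uv\in\partial B}y_B\le w'(uv)\tag{2}$$
for every edge $uv$. Moreover, every perfect matching of minimum cost uses only edges with equality in (2), and has exactly one edge in each $\partial B$.

**Lemma 9.** *Suppose no segment of weight at least $\delta$ is geodesic. Then for each vertex $c$ of $C$ there are a black ear and a white ear, each of weight at most $\varepsilon$, with one end within $3\varepsilon$ of $c$ and with its two ends at least $1/8$ apart.*

*Proof.* All edges of $C$ weigh less than $\delta$. So there is a segment $I$ that extends between $1/7$ and $1/6$ to each side of $c$. Tilt towards the positive part of $I$. Both $M$ and $M\triangle C$ then have the minimum cost, zero. Take a dual solution as above. Every edge of $M\cup C$ has equality in (2).

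For each set $B$ in the laminar family, either $\partial B$ misses $C$, or it meets $C$ in exactly one link $e_B$ and one other edge $f_B$. In the second case call $B$ a *chord*. Call a chord *inner* if $e_B$ and $f_B$ both lie in $I$. Its *interior* is the set of vertices of $I$ between these two edges. By laminarity, any two interiors are nested or disjoint. The maximal interiors and the remaining single vertices partition $I$ into *blocks*.

We choose a set $W$ of consecutive vertices of $I$, whose weight means that of the path on $W$.

- If some block weighs at least $\delta$, let $W$ be that block. If $B$ is any chord and $f_B$ has both ends in $W$, then $e_B$ has an end in $W$. Otherwise $B$ would cross the chord defining $W$.
- Otherwise, start with the block containing $c$ and add blocks on the right until the weight reaches $\delta$. The weight of $W$ is then less than $3\delta=\varepsilon$. If $B$ is an inner chord and $f_B$ has both ends in $W$, then its interior lies in $W$. So again $e_B$ has an end in $W$.

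Let $Y\subseteq I$ be the segment formed by the path on $W$ and all links that meet $W$. Let $a$ be its left end and $b$ its right end. As $Y$ is not geodesic, $H-a-b$ has a perfect matching lighter than $M\triangle Y$. Its symmetric difference with $M$ contains an alternating path $P$ from $a$ to $b$ that begins and ends with a link and has $w(P)<w(Y)$.

The matchings $M\triangle P$ and $M\triangle Y$ cover the same vertices, and
$$w'(M\triangle P)\le w(P)<w(Y)=w'(M\triangle Y).$$
Sum (2) over each matching. Equality holds for the second, so some $B$ satisfies
$$|\partial B\cap(M\triangle P)|<|\partial B\cap(M\triangle Y)|.$$
These two numbers have the same parity. The right-hand one is at most two, and equals two only if $B$ is a chord with $f_B\in Y$ and $e_B\notin Y$. Hence $B$ is such a chord, and $M\triangle P$ has no edge in $\partial B$.

This rules out the first choice of $W$. So $c\in Y$ and $w(P)<w(Y)<\varepsilon$. It also shows that $B$ is not inner. Thus $e_B\notin I$, and $e_B$ is at least $1/7$ from $c$.

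The path $P$ can cross $\partial B$ only in an edge of $M$, hence only in $e_B$. Since $a$ and $b$ lie on opposite sides, it does cross there. Follow $P$ backwards from $b$ up to and including $e_B$. This path traverses $e_B$ rightwards. It meets $C$ only in the segment $J$ from the link following $f_B$ to $e_B$, and its leftmost link lies in $Y$. Both $1-w(J)$ and the separation of that link from $e_B$ are at least $1/7-\varepsilon>5\varepsilon$.

Lemma 8 gives a black ear with one end within $3\varepsilon$ of $c$ and the other within $\varepsilon$ of $e_B$. Its ends are at least $1/7-4\varepsilon>1/8$ apart. The same argument for the part of $P$ from $a$ through $e_B$, with the direction of $C$ reversed, gives the white ear. □

**Theorem 10.** *CSPs with a matching model have fragment search with $\delta=1/1000$.*

*Proof.* For each pair of vertices $a,b$, list the positive part of a lightest perfect matching of $H-a-b$, if one exists. By genericity, this lists the positive part of every geodesic segment. It remains to show that some geodesic segment weighs at least $\delta$. Suppose not.

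Call a black or white ear *long* if it weighs at most $\varepsilon$ and its ends are at least $1/8$ apart. Long ears exist by Lemma 9. Choose one, $P'$, whose ends are as close as possible. Let $A$ be the lighter arc between its ends, and let $\alpha=w(A)\ge1/8$.

Take a vertex $c$ within $\delta$ of the midpoint of $A$. By Lemma 9, there is a long ear $P$ of the opposite colour with an end $x$ within $3\varepsilon+\delta=0.01$ of that midpoint. Thus $x$ lies in $A$, and every vertex of $A$ is within $\alpha/2+0.01<\alpha$ of $x$. By the choice of $P'$, the other end of $P$ lies outside $A$. So the ends of $P$ and $P'$ interleave. But $x$ is at least $\alpha/2-0.01>4\varepsilon$ from both ends of $P'$, contradicting Lemma 7(2). □

# 5 Breaking All Symmetries of a CSP

Consider a class that has fragment search and in which $\mathrm{near}$ can be computed in polynomial time. We define a neighbourhood $N(s)$ for each solution $s$.

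Number the literals $1,2,\ldots$. Give literal $i$ weight $0$ if it belongs to $s$, and weight $1+2^{-i}$ otherwise. This weighting $w$ is generic, as is every $w_Z$. Let $\mathcal Z_0=\{\emptyset\}$ and
$$\mathcal Z_{j+1}=\mathcal Z_j\cup\{Z\cup F : Z\in\mathcal Z_j,\ F\text{ listed by fragment search for }w_Z\}.$$
With $k=\lceil2/\delta\rceil$, let $N(s)$ consist of the solutions $\mathrm{near}(s,Z)$ for $Z\in\mathcal Z_k$, whenever these exist. Since $k$ is a constant, $N(s)$ can be computed in polynomial time. It does not depend on the group.

**Theorem 11.** *Let $\mathcal K$ be a nonempty proper subset of $S$, and let $D$ be the least distance between $\mathcal K$ and $S\setminus\mathcal K$. If $s\in\mathcal K$ is at distance $D$ from a solution outside $\mathcal K$, then $N(s)$ contains a solution outside $\mathcal K$.*

*Proof.* Let $t$ be the lightest solution outside $\mathcal K$. Every solution $r$ satisfies $d(s,r)\le w(r)<d(s,r)+1$, so $d(s,t)=D$.

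For a solution $r$, put $p=|(r\setminus s)\cap t|$ and $q=|(r\setminus s)\setminus t|$. Among the $D$ variables on which $s$ and $t$ differ, $r$ disagrees with $t$ on $D-p$. Among the other variables, it disagrees with $t$ on at most $q$. So $d(r,t)\le D-p+q$, and the definition of $D$ gives
$$p>q\quad\Longrightarrow\quad r\notin\mathcal K.\tag{3}$$

Positive weights lie between $1$ and $3/2$. So $w(r\cap t)>2w(r\setminus t)$ implies $p>q$. Then $r\notin\mathcal K$ by (3), and $w(r)\ge w(t)$. Hence $t$ is isolated.

By Lemma 4(1), $t$ remains isolated under $w_Z$ for every $Z\subseteq t$. Induction on $j$ now gives a set $Z\in\mathcal Z_j$ with $Z\subseteq t$ and $w(t\setminus Z)\le(1-\delta)^jw(t)$. For $j=k$ this is less than $w(t)/3\le D/2$. So $Z$ contains more than $D/2$ literals of $t\setminus s$.

The solution $r=\mathrm{near}(s,Z)$ exists and is at distance at most $D$ from $s$, because $t$ contains $Z$. It has $p>D/2$ and $p+q\le D$. By (3), it lies outside $\mathcal K$. □

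**Input**: a CSP from the class, and a canonical form $\kappa$ for $G$
**Output**: one solution from each orbit of $G$

1. Find a solution $s_0$, and stop if there is none.
2. Put $s_0$ into a queue, and put $\kappa(s_0)$ into a trie.
3. While the queue is not empty:
   - Remove a solution $s$ from the queue and print it.
   - For each $r\in N(s)$: if $\kappa(r)$ is not in the trie, insert it and put $r$ into the queue.

**Algorithm 1:** Finding One Solution per Orbit.

**Theorem 12.** *In a class with fragment search and polynomial-time $\mathrm{near}$, Algorithm 1 prints exactly one solution from each orbit. Its delay consists of polynomial time and polynomially many evaluations of $\kappa$.*

*Proof.* The first solution can be obtained by applying $\mathrm{near}$ to any complete assignment and $Z=\emptyset$; we understand $\mathrm{near}$ to accept such inputs, as minimum-weight optimisation does. The trie ensures that no orbit is printed twice. Each iteration prints one solution and processes one neighbourhood, which gives the delay bound.

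At termination, let $\mathcal K$ be the union of the printed orbits. It contains $N(s)$ for every printed solution $s$. Suppose $\mathcal K\ne S$, and choose a closest pair $s\in\mathcal K$, $t\in S\setminus\mathcal K$. The group preserves $\mathcal K$, its complement and all distances. Applying one symmetry to both solutions, we may assume that $s$ was printed. Theorem 11 now gives a member of $N(s)$ outside $\mathcal K$, a contradiction. □

Combining this with Theorems 5, 6 and 10 and Babai's theorem gives our main result.

**Corollary 13.** *Given a CSP with a circuit, matroid or matching model, and generators of any group of solution symmetries, one solution per orbit can be listed deterministically with quasipolynomial delay. The delay is polynomial whenever a canonical form can be computed in polynomial time.*

**Corollary 14.** *The perfect matchings of an arbitrary graph can be listed up to automorphism with quasipolynomial delay.*

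Corollary 14 needs no generators: take for $\kappa$ the canonical form of the graph with the matching edges marked.

Finally, we show that the structure we have used cannot be replaced by a test for extending partial assignments. The Exponential Time Hypothesis (Impagliazzo and Paturi, 2001) implies that 3-SAT on $v$ variables has no $2^{o(v)}$-time algorithm.

**Proposition 15.** *There is a class of CSPs, given intensionally together with generators of a symmetry group, in which extension of partial assignments and canonical forms are computable in polynomial time. Yet, under the Exponential Time Hypothesis, one solution per orbit cannot be listed with quasipolynomial delay.*

*Proof.* Take a 3-CNF formula on $v$ variables, with $v$ large. Put $L=\lceil\log_2v\rceil+2$, $h=\lceil v/L\rceil$ and $b=(L+1)h$. Let $\mathbb F$ be the field with $2^L$ elements, with binary basis $(u_j)_{j\in\mathbb Z_L}$. A polynomial over $\mathbb F$ of degree below $h$ encodes a truth assignment in the first $v$ bits of its coefficients. Fix $b$ field elements, called *positions*.

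The CSP has $bL$ variables. Its values are the triples $(i,j,z)$, where $i$ is a position, $j\in\mathbb Z_L$ and $z\in\mathbb F$. The group permutes the variables arbitrarily. Independently at each position, it rotates the indices $j$ and adds to the third coordinates any shifts $(a_j)$ with $\sum_j a_j=0$. The solutions are the injective assignments whose value set is an image of one of the following sets, each of size $bL$.

- For each polynomial $f$ encoding a satisfying assignment, a set $T_f$. At position $i$ it has one value for each $j$, and their third coordinates sum to $f(i)$.
- For each set $X$ of $h$ positions, a set $A_X$. At $i\in X$ it has $(i,j,0)$ and $(i,j,u_j)$ for all $j$. At $i\notin X$ it has $(i,j,0)$ for all $j\ne0$.

The values at one position fit an image of the second pattern of $A_X$ exactly when they number at most $L-1$ and have distinct indices. They fit an image of the first pattern exactly when, after a rotation, those with index $j$ lie in a single coset of $\{0,u_j\}$ for each $j$. Here coset representatives can always be chosen with sum zero, because the $u_j$ form a basis. So we can test in polynomial time whether a set of values lies in an image of some $A_X$.

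A subset of an image of $T_f$ that fails this test has all $L$ values at more than $h$ positions. These determine $f$, which we can check against the formula and the remaining values. Hence extension can be tested in polynomial time. Recording $f$ or $X$ gives a canonical form.

There are $\binom bh\le(e(L+1))^h=2^{o(v)}$ orbits of the second kind, and there is a further orbit exactly when the formula is satisfiable. The instance has size polynomial in $v$. Quasipolynomial delay would therefore decide satisfiability in time $2^{o(v)}$. □

# 6 Conclusion

For CSPs with a circuit, matroid or matching model, complete symmetry breaking reduces to computing canonical forms of complete solutions. One polynomial neighbourhood serves all groups, and the resulting delay is quasipolynomial.

The algorithm stores a canonical form for every orbit, and the degree of its polynomial is very large, especially for matchings. We have not settled the question for all tractable classes closed under domain reductions. Proposition 15 does not settle it either, since its test handles assignments and not arbitrary domain reductions.
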